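# Neural Networks with Two Periodic Inputs and No Mean Firing Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field theory of Hashizume and Araki assigns a firing cycle to excitatory integrate-and-fire neurons that receive two periodic pulse trains. We ask how accurate such a prediction can be made, and find that the time average defining the cycle need not exist. For trains that start together, and with finely tuned parameters, we prove the following points.

(1) For almost every ratio of the input periods in an interval just above one, the two-neuron cluster of that theory can have no output firing rate. Here the effective input is treated as a free parameter.

(2) Take any irrational ratio and any total synaptic weight $W$ between zero and the threshold $\theta$. Let the external pulses be equal and small, with mean $\bar J$, and let the leak be weak. Then there is a network of identical neurons whose time-averaged rate moves forever between values arbitrarily close to the uncoupled rate $\bar J/\theta$ and the mean field rate $\bar J/(\theta-W)$.

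(3) In the limit of small pulses and weak leak, this range is the largest possible. The best worst-case error factor of a predicted cycle is then $(1-W/\theta)^{-1/2}$, even if the prediction uses all weights and initial potentials.

## I. Introduction

Mean field theories of neural networks replace many synaptic inputs by their time average. Following Chen and Jasnow [1], Hashizume and Araki [2] applied this idea to integrate-and-fire neurons with two periodic pulse trains, which represent bottom-up and top-down signals. They reduced the network to a cluster of two neurons and obtained one approximate equation for its firing cycle. They left open the case of more neurons with heterogeneous connections. One may hope to remove the approximations and obtain an exact cycle for any given network.

For one neuron, the known results support this hope. Periodic forcing leads to circle maps, whose rotation number gives the firing rate [3,4]. The rate also exists for broad classes of ergodic [5] and almost periodic [6] inputs.

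Less is known for networks. Discrete-time models typically have periodic attractors [7]. Networks with delays and noise can synchronize and desynchronize perpetually [8]. Spiking networks with inhibition and delays can simulate Turing machines [9], so their averages need not converge. The model of Ref. [2] has no delays, noise or inhibition, and we know of no earlier example in which it lacks a firing rate.

Our mechanism comes from ergodic theory. Veech [10] discovered that the parity of the number of visits of an irrational rotation to an interval can fail to be equidistributed (see also Ref. [11]). With one interval, the rotation must not be badly approximable. Chaika [12] showed that two intervals remove this restriction. We show that integrate-and-fire neurons can store such a parity in their spike times and convert it into a firing rate.

In Section II, we define the model, bound its rates, and recall cases in which the rates exist. In Section III, we adapt the constructions of Veech and Chaika to one prescribed orbit. In Section IV, we show that the two-neuron cluster of Ref. [2] can have no output rate. In Section V, we construct networks whose rate sweeps almost the whole range allowed by Section II.

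## II. Firing rates with two periodic input trains

We consider finitely many neurons obeying

$$\tau\frac{d}{dt}V_i=-V_i+I_i+J(t)+\tau\sum_j w_{ij}\sum_k\delta(t-t_j^k),\tag{1}$$

$$J(t)=\tau a\sum_k\delta(t-kT_1)+\tau b\sum_k\delta(t-kT_2).\tag{2}$$

Here $t_j^k$ are the spike times of neuron $j$. We assume $T_1<T_2$, $a,b>0$, $w_{ij}\ge0$, $w_{ii}=0$ and $0\le I_i<\theta$. We call the pulses of the two trains $a$-pulses and $b$-pulses. In the notation of Ref. [2], $a=pJ_0$, $b=(1-p)J_0$ and $\lambda=0$.

The initial potentials lie in $[0,\theta)$ and are given just after $t=0$. Spikes can occur only at external pulses, where we use the usual absorption rule [13]. The neurons at or above $\theta$ fire, and their pulses are added to the others. This is repeated until no further neuron fires. All neurons that fired are then set to $0$.

Let $N_i(t)$ be the number of spikes of neuron $i$ in $(0,t]$. Its firing rate is the limit of $N_i(t)/t$, and its mean cycle is the reciprocal.

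Suppose that $I_i=0$ and $\sum_jw_{ij}\le W<\theta$ for all $i$, and put $\bar J=a/T_1+b/T_2$ and $\alpha=W/\theta$. Each spike removes at least $\theta$ from the potential, so

$$\theta N_i(t)\le\theta+\bar Jt+W\max_jN_j(t).$$

Suppose also that $a=b$ and that $T_2/T_1$ is irrational. Put $m=\lfloor\theta/a\rfloor+1$, and let $\tau$ be so large that $ma\,e^{-mT_1/\tau}\ge\theta$. Then any $m$ consecutive pulses cause a spike, and we obtain

$$\frac{\bar J}{\theta+a}\le\liminf_{t\to\infty}\frac{N_i(t)}t\le\limsup_{t\to\infty}\frac{N_i(t)}t\le\frac{\bar J}{\theta-W}.\tag{3}$$

The upper end is the mean field prediction for weak leak. Indeed, at $\lambda=0$, Eq. (24) of Ref. [2] reads

$$1=(1-e^{-T/\tau})\left[\alpha^2\tau/T+(1+\alpha)|j|\right],$$

and its input parameter satisfies $|j|\sim\tau\bar J/\theta$ as $\tau\to\infty$. Hence its solution $T$ tends to $(\theta-W)/\bar J$.

Standard arguments give the existence of the rates in two cases, which show what an example must avoid.

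The first case is a single neuron (compare Refs. [4,5]). Of two copies with the same input, the higher one fires no later than the lower one, and is the lower one afterwards. Their spike counts therefore differ by at most one. Cut time into blocks of length $qT_2$. The count in a block is within one of the count of a copy started from $0$, which is a step function of the relative phase of the trains. The average of this function over blocks converges, by periodicity or by Weyl's equidistribution theorem. Thus the upper and lower limits of the rate differ by at most $2/(qT_2)$ for every $q$, and the rate exists.

The second case is a network in which any $m$ consecutive pulses make every neuron fire. Its state at a $b$-pulse is determined by the relative phase and by the firing pattern during the last $m$ pulses. This pattern belongs to a finite set $S$. If $T_2/T_1$ is rational, the motion is therefore eventually periodic.

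If the ratio is irrational, let $\mathcal F$ be the map from one such state to the next, and let $\mu$ be Lebesgue measure times counting measure. Since $\mathcal F$ rotates the phase, $\mathcal F^k_*\mu\le|S|\mu$. A weak limit of the averaged densities of these measures gives an invariant measure $\bar\mu$. The set $\mathcal B$ of states without firing rates satisfies $\mathcal F^{-1}\mathcal B=\mathcal B$, so $\mu(\mathcal B)=\bar\mu(\mathcal B)=0$ by Birkhoff's theorem. Hence the rates exist for almost every time shift between the trains. This says nothing about the zero shift in Eq. (2), which is the one used in Ref. [2].

## III. Parity of visits under an irrational rotation

In this section, we prepare the arithmetic needed for both examples. Let $\omega$ be irrational, let $z_n=n\omega$ on the circle $\mathbb R/\mathbb Z$, and let $\Lambda=\{z_n:n\in\mathbb Z\}$. For a finite union $E$ of arcs, let $\pi_n(E)$ be the parity of the number of $k\in\{1,\dots,n\}$ with $z_k\in E$. Functions in this section take values modulo $2$, and $\|\cdot\|$ denotes the distance to the nearest integer.

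We say that a step function $f$ *splits* $E$ if $1_E(z)=f(z)+f(z-\omega)$ apart from finitely many points. Suppose that no endpoint of $E$ lies in $\Lambda$. Then $f$ has no jump in $\Lambda$, because such a jump would repeat along the whole orbit. Summation gives

$$\pi_n(E)=f(z_n)+f(0).\tag{4}$$

We start from a set $E_0$ split by $f_0$, in one of two cases.

- **Case (a).** $\liminf_{q\to\infty}q\|q\omega\|=0$, and $E_0$ is one arc with endpoints outside $\Lambda$.
- **Case (b).** $\omega$ is any irrational number, and $E_0$ is the symmetric difference of two equal arcs with endpoints outside $\Lambda$. Thus $E_0$ is empty and $f_0=0$, but we have four endpoints to move.

We shall prove the following statement.

*For every $\varepsilon>0$, the endpoints can be moved by less than $\varepsilon$ so that the new set $E$ has this property. For each $s\in\{0,1\}$, there are arbitrarily large $n$ such that*

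$$\pi_k(E)=f_0(z_k)+s\quad\text{for all but }\varepsilon n\text{ of the indices }k\le n.\tag{5}$$

The basic operation is a *flip*. It moves the endpoints arbitrarily little, leaves them outside $\Lambda$, and changes the splitting function $f$ on a set of arbitrarily small measure, but it reverses $f(0)$. We construct flips from the telescoping identity

$$\sum_{i=0}^{l-1}1_{C+i\omega}\quad\text{splits}\quad C\,\triangle\,(C+l\omega),\tag{6}$$

which holds for every arc $C$.

In case (a), take a large continued fraction denominator $q$ such that $q\delta$ is small, where $\delta=\|q\omega\|$. Extend the arc by $2\delta$ at its right end. The added piece is $C\cup(C+q\omega)$, where $C$ is one of its halves. By Eq. (6), $f$ changes on the arcs $C+i\omega$ with $0\le i<q$. These arcs are disjoint, have total length $q\delta$, and become dense as $q$ grows.

Now translate the extended arc and its splitting function slightly, so that $0$ lies inside one of these small arcs and the endpoints lie outside $\Lambda$. A small translation changes the old $f$ only on a small set, and does not change it near $0$. We have therefore obtained a flip.

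In case (b), we maintain a division of the four endpoints into two pairs, each of the form $e,\ e+l\omega$. This holds initially with $l=0$. If we slide a pair by $t$, then Eq. (6) shows that $f$ changes only within $|t|$ of finitely many points $e+i\omega$. None of these is $0$, so small slides leave $f$ unchanged near $0$.

By such slides, move the first pair to $z_{k_1},z_{k_2}$ with $k_1,k_2>0$, and the second pair to $z_{k_3},z_{k_4}$ with $k_3,k_4<0$. All four points now lie on one orbit, so we may exchange partners. Slide $z_{k_3},z_{k_1}$ by $t$, and slide $z_{k_4},z_{k_2}$ by $-t$, where $t>0$ is small and $t\notin\Lambda$. This adds to $f$ the function

$$\sum_{k_3\le i<k_1}1_{[z_i,\,z_i+t]}+\sum_{k_4\le i<k_2}1_{[z_i-t,\,z_i)}.$$

For small $t$, it has small support and equals $1$ on $(-t,t)$. This is a flip, and the endpoints are again divided into two pairs.

In either case, repeat the flips to obtain sets $E_l$ split by $f_l$, such that $f_l(0)$ alternates and $f_l\ne f_0$ on a set of measure less than $\varepsilon$. By Weyl's theorem and Eq. (4), Eq. (5) holds for $E_l$ with $s=f_l(0)$ and some $n=n_l>l$. Make all later moves so small in total that no endpoint reaches any of $z_1,\dots,z_{n_l}$, and keep the sum of all moves below $\varepsilon$. The limiting set $E$ satisfies Eq. (5) at every $n_l$, which proves the statement.

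## IV. Loss of the firing rate in the two-neuron cluster

In this section, we study Eqs. (17) and (18) of Ref. [2]. These are Eq. (1) for two neurons $j$ and $i$, with $I_j=I_{\rm eff}$, $I_i=0$, $w_{ij}=W$ and $w_{ji}=0$. We start from $V_i=V_j=0$ and prove the following result.

*There is $\rho_0>0$ with this property. Let $T_2/T_1=1+\rho$, where $\rho\in(0,\rho_0)$ is irrational and $\liminf q\|q\rho\|=0$, as holds for almost every $\rho$. For every $\varepsilon\in(0,1)$, there are $a,b,\tau>0$ and $I_{\rm eff},W\in(0,\theta)$ such that neuron $i$ fires only together with neuron $j$, and*

$$0\le\liminf_{t\to\infty}\frac{N_j(t)-N_i(t)}t<\varepsilon\,\limsup_{t\to\infty}\frac{N_j(t)-N_i(t)}t.\tag{7}$$

*In particular, neuron $i$ has no firing rate.*

The last sentence follows from Eq. (7), because neuron $j$ has a rate by Section II.

**The firing rule of neuron $j$.** We set $\theta=T_1=1$ and use the parameters

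$$\gamma=1/\tau,\qquad I=I_{\rm eff},\qquad A=\frac{a}{1-e^{-\gamma}},\qquad B=\frac{b}{1-e^{-\gamma T_2}}.$$

Let $s_a$ and $s_b$ be the times since the latest pulses of the two trains. After a spike at time $t'$, we have

$$V_j(t)=U(t)-U(t')e^{-\gamma(t-t')},\qquad U=I+Ae^{-\gamma s_a}+Be^{-\gamma s_b}.\tag{8}$$

The *lag* of a pulse is the time since the latest pulse of the other train. The $n$th $b$-pulse has lag $z_n=n\rho\bmod1$, and the next $a$-pulse has lag $1-z_n$.

Suppose first that $z_n$ does not pass through $0$ between spikes. After a spike at a $b$-pulse, let $F_k(x)$ be the potential at the $k$th following $b$-pulse, whose lag is $x$. Define $G_k(y)$ in the same way for $a$-pulses. Equation (8) gives

$$\begin{aligned}F_k(x)&=(I+B)(1-e^{-k\gamma T_2})+A(1-e^{-k\gamma})e^{-\gamma x},\\ G_k(y)&=(I+A)(1-e^{-k\gamma})+B(1-e^{-k\gamma T_2})e^{-\gamma y}.\end{aligned}\tag{9}$$

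These functions are decreasing. We define $x_k$ and $y_k$ by $F_k(x_k)=G_k(y_k)=1$.

We work near the reference point

$$\rho=0,\qquad e^{-\gamma}=\tfrac14,\qquad A=B=\tfrac14,\qquad I=0.63.$$

There $F_k(x)=G_k(x)=(1-4^{-k})(0.88+4^{-x}/4)$. Hence $F_1<0.85$ and

$$x_2\approx0.211,\quad x_3\approx0.440,\quad x_4\approx0.506,\quad G_4(1-x_4)>1.002.\tag{10}$$

At the same point, after a spike at a pulse with lag $x$, the potential at the $k$th following pulse of the *other* train is

$$H_k(x)=0.88+4^x/16-4^{x-k}(0.88+4^{-x}/4).$$

It satisfies

$$H_k(x)\le0.88+\tfrac{15}{256}4^x<0.999\quad(k\le4,\ 0\le x\le0.51),\qquad H_5(x_4)>1.004.\tag{11}$$

By continuity, these comparisons with the threshold persist for small $\rho$ and nearby parameters.

We can now follow one turn of $z_n$ around the circle. While $z_n\le x_4$, neuron $j$ fires only at $b$-pulses, at most four periods apart. The first time that the fourth $b$-pulse has lag above $x_4$, the neuron fires at the next $a$-pulse, by Eq. (11). We call this spike the *handover*. From then on, it fires only at $a$-pulses, by Eqs. (10) and (11).

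When $z_n$ passes through $0$, the pulses arrive in close pairs. The potentials at the two pulses of the $k$th pair are close to $H_k(0)$ and $F_k(0)$, in whichever order the trains arrive. The neuron thus fires at the later pulse of every second pair, and so returns to the $b$-pulses.

We say that $j$ fires in step $n$ if it fires at the $n$th $b$-pulse with $z_n\le x_4$, or at the next $a$-pulse with $z_n>x_4$. We have shown that it fires in step $n$ exactly when the number of steps since its last spike is at least

$$\begin{cases}2,&z_n\in E=[-y_2,x_2],\\3,&z_n\in(x_2,x_3]\ \text{ or }\ z_n\in[1-y_3,1-y_2),\\4,&z_n\in(x_3,1-y_3).\end{cases}\tag{12}$$

**Storage of a parity.** For positive integers $l_1\equiv2$ and $l_3\equiv1\pmod3$ and a positive integer $l_2$, we impose

$$x_3-x_2=l_1\rho,\qquad y_3-y_2=l_3\rho,\qquad 4l_2<\frac{1-x_3-y_3}{\rho}<4l_2+1.\tag{13}$$

The three zones outside $E$ then last $l_1$ steps, $4l_2$ or $4l_2+1$ steps, and $l_3$ steps. Let $c$ be the number of steps since the last spike, taken at the end of a step. Equation (12) gives the following values of $c$.

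| Last step in $E$ | End of first zone | End of middle zone | End of third zone | First step back in $E$ |
|---|---|---|---|---|
| 0 | 2 | 2 or 3 | 0 | 1 |
| 1 | 0 | 0 or 1 | 1 or 2 | 0 |

Inside $E$, the value of $c$ alternates between $0$ and $1$. The table shows that the excursion outside $E$ does not disturb this alternation. Therefore $c=\pi_n(E)$ whenever $z_n\in E$.

The $k$th step of the middle zone has $z_n$ in the cell $C_k=(x_3+(k-1)\rho,\ x_3+k\rho]$. By the second column of the table, $j$ fires in this step exactly when

$$k\equiv2+2\pi_n(E)\pmod4.\tag{14}$$

**Choice of the parameters.** We show that $x_2,x_3,y_2,y_3$ can be varied independently. At $\rho=0$, put $Z=I+A+B$ and $v_k=Z-1/(1-e^{-k\gamma})$. Equation (9) gives

$$1-e^{-\gamma x_k}=v_k/A,\qquad1-e^{-\gamma y_k}=v_k/B\qquad(k=2,3).\tag{15}$$

Fix a point near the reference point with $A\ne B$. There $0<v_2<v_3<\min(A,B)$. Suppose that a variation $(dA,dB,dI,d\gamma)$ leaves the four thresholds fixed to first order. For $v=1-e^{-\gamma x}$ at fixed $x$, we have

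$$\gamma\,\frac{\partial\log v}{\partial\gamma}=-\frac{(1-v)\log(1-v)}{v}=1-\sum_{n\ge1}\frac{v^n}{n(n+1)}.$$

Take logarithms in Eq. (15), form the alternating sum in which the right sides cancel, and differentiate. The result is

$$d\gamma\sum_{n\ge1}\frac{(A^{-n}-B^{-n})(v_3^n-v_2^n)}{n(n+1)}=0.$$

All terms have the same nonzero sign, so $d\gamma=0$. Equation (15) then gives $dA/A=dB/B=dZ/v_2=dZ/v_3$, and the variation vanishes.

Thus the map $(A,B,I,\gamma)\mapsto(x_2,x_3,y_2,y_3)$ has a nonzero Jacobian. For all small $\rho$, it has a continuous inverse on a ball independent of $\rho$. In this ball, choose a point that satisfies the two equalities of Eq. (13), together with

$$x_2+y_2=2l_0\rho,\qquad2l_0+l_1+l_3\equiv\lfloor1/\rho\rfloor\pmod4,\qquad x_2\notin\Lambda.$$

Here $l_0$ is an integer, and $\Lambda$ refers to $\omega=\rho$. Such points are $O(\rho)$-dense, so one exists for small $\rho$. The inequalities of Eq. (13) follow because $1/\rho$ is not an integer.

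The resulting arc $E_0$ consists of $2l_0$ pieces of length $\rho$. It is split by the indicator $f_0$ of its odd-numbered pieces, and $f_0$ vanishes in the middle zone.

**The response of neuron $i$.** Let $x_*$ be the left end of the last cell $C_k$ with even $k$ that begins below $x_4$. Then $0<x_4-x_*\le2\rho$. We define $W$ by

$$W=I(1-e^{-4\gamma T_2})-\eta,\qquad\eta=F_4(x_*)-1=O(\rho).\tag{16}$$

At a time $D$ after a joint spike, we have $V_i=V_j-I(1-e^{-\gamma D})$, so $i$ cannot fire before $j$. When $j$ fires, the potential of $i$ rises to

$$V_i+W=V_j-\eta+I(e^{-\gamma D}-e^{-4\gamma T_2}).$$

There are four possibilities.

- After two or three steps, the last term exceeds $0.007$, and $i$ fires.
- After four steps between $a$-pulses, $V_j>1.002$ and the last term is positive, so $i$ fires.
- At the handover, $V_j>1.004$ and the last term exceeds $-0.0025$, so $i$ fires.
- After four steps between $b$-pulses, the last term vanishes. Neuron $i$ misses the spike exactly when $z_n\in(x_*,x_4]$.

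After a miss, the next spike of $j$ is the handover. Until then, the external pulses are smaller than $0.19$, and the decay factor between them is smaller than $0.51$. Thus $i$ stays below threshold. At the handover, it is higher than it would have been after a reset, so the neurons fire together again.

Let $M_s$ be the part of $(x_*,x_4]$ covered by the cells with $k\equiv2+2s\pmod4$. By Eq. (14), a miss occurs in step $n$ exactly when $z_n\in M_{\pi_n(E)}$. One of $M_0,M_1$ is empty, and the other has some length $\mu_0>0$.

Finally, move the endpoints of $E_0$ as in case (a) of Section III, with a small tolerance $\varepsilon'$. Keep $W$ and the equalities of Eq. (13) fixed, and let Eq. (16) determine $\eta$ and $x_*$. The strict inequalities persist, and the lengths $|M_s|$ change continuously.

By Eq. (5) and Weyl's theorem, for each $s$ there are arbitrarily large $n$ for which the number of misses is $(|M_s|+O(\varepsilon'))n$. Choosing $\varepsilon'$ small enough makes one of these two frequencies arbitrarily close to $0$ and the other arbitrarily close to $\mu_0$. This proves Eq. (7).

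## V. Largest oscillation of the firing rate in a network

The oscillation in Section IV is small, and the period ratio is restricted. In this section, we remove both limitations by using more neurons. No effective input is needed. Let $\nu(t)$ be the average of $N_i(t)/t$ over all neurons. We prove the following result.

*Let $T_2/T_1$ be any irrational number above one, let $0<W<\theta$, and let $\varepsilon>0$. For all sufficiently small $a=b$, and all sufficiently large $\tau$ (depending on $a$), there is a finite network with $I_i=0$ and $\sum_jw_{ij}=W$ for every $i$, together with initial potentials, such that*

$$\liminf_{t\to\infty}\nu(t)\le(1+\varepsilon)\frac{\bar J}{\theta},\qquad\limsup_{t\to\infty}\nu(t)\ge(1-\varepsilon)\frac{\bar J}{\theta-W}.\tag{17}$$

We first build a feedforward network with total weights at most $W$. Detectors respond to near coincidences of the trains, and counters store the resulting parity. The counters fire together for one parity and separately for the other. A stack of layers converts this difference into a difference of rates.

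**Pacemakers and clocks.** We use units with $a=b=1$, so that $\theta$ is large and $\alpha=W/\theta$ is fixed. The external pulses after time $0$ are now called steps $1,2,\dots$. We take $\tau$ as in Section II, and also $\tau\ge100\,m\theta T_1$. The leak then removes at most $1/100$ from any neuron between two spikes.

A neuron without synaptic input fires exactly every $m$ steps. We take $m$ such *pacemakers*, with initial potentials $\max(0,\theta-k+\frac12)$ for $k=1,\dots,m$. Exactly one of them fires at each step. A neuron with weight $g-1$ from each pacemaker therefore receives a pulse of height $g$ at every step. We call $g\ge1$ its *gain*.

Fix a small $\sigma<\alpha/4$, and let $P$ be the largest even integer not exceeding $(1-\sigma)\theta$. A *frame* consists of $P$ steps, and the *slot* of a step is its number modulo $P$.

For the clocks, runners and counters defined below, we measure the potential and the incoming weights in units of the neuron's own gain. Each step then contributes $1$. The threshold becomes $\theta/g=P-1+\Delta$, and we may choose $\Delta\in(0,1)$ by choosing $g$.

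A *clock* has $\Delta=1/2$ and no further input, so it fires once per frame. We take one clock for each slot.

**Runners.** A *runner* has an even home slot $r$, a weight $3/2$ from clock $r$, and $\Delta\le3/20$. Its other inputs will total at most $1/5$ in any $P$ steps. Its behavior after a spike depends on the slot of that spike.

- After a spike at slot $r$, it fires next at slot $r$, unless its other inputs make it fire one step earlier.
- After a spike at a slot other than $r$ and $r+1$, the next $P-2$ steps include the clock pulse and supply at least $P-\frac12$. The first $P-3$ steps supply at most $P-1.3$. It therefore fires after exactly $P-2$ steps.
- After a spike at slot $r+1$, it fires next at slot $r$.

An early spike thus starts a *trip* through the slots $r-1,r-3,\dots,r+1,r$. From home to home, the trip lasts $P/2$ frames.

We say that the runner *passes* an even slot $r'$ when it fires successively at slots $r'+1$ and $r'-1$. A trip passes each even slot other than $r$ once, in the order $r-2,r-4,\dots,r+2$. The $P-1$ steps strictly between two occurrences of slot $r'$ contain two spikes of the runner exactly when it passes $r'$. Otherwise they contain at most one.

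A *relay* is a runner with $\Delta=3/20$ and a weight $1/10$ from another runner. It starts a trip exactly when its source passes its home slot.

**Detectors.** A *detector* is a runner with home $0$ and a weight $\eta\in(\frac1{20},\frac1{10})$ from clock $P-2$. At any step, let $u\in(-T_2,T_1)$ be the time of the latest $b$-pulse minus the time of the latest $a$-pulse. The ages of the past pulses are

$$kT_1+\max(u,0)\quad\text{and}\quad kT_2+\max(-u,0),\qquad k\ge0.$$

Arrange them as $s_1\le s_2\le\cdots$. The potential of a resting detector at slot $P-1$ is

$$\Phi(u)=\sum_{k=1}^{P-1}e^{-s_k/\tau}+\eta e^{-s_2/\tau}.$$

This is nonincreasing in $|u|$ on each side of $0$.

Let $\Phi_a$ and $\Phi_b$ be the contributions of the two trains to the sum at $u=0$. Since $T_1<T_2$, we have $\Phi_a>\Phi_b$. By irrationality, the positive ages at $u=0$ are distinct, so the same pulses contribute for small $|u|$.

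Choose the threshold to be $\Phi(0)-\kappa$ with small $\kappa>0$, which gives $0<\Delta<1/10$. The detector then starts a trip exactly when $u\in[-y,x]$, where

$$(\Phi_a+\eta)(1-e^{-x/\tau})=(\Phi_b+\eta)(1-e^{-y/\tau})=\kappa.\tag{18}$$

The ratio $(\Phi_a+\eta)/(\Phi_b+\eta)$ is strictly monotone in $\eta$. Hence the attainable pairs $(x,y)$ form an open set, which contains points arbitrarily close to $(0,0)$.

Each step changes $u$ by $-T_1$ modulo $T_1+T_2$. In the coordinate $z=(u-T_1)/(T_1+T_2)$, the phase tested in frame $n$ is therefore

$$z_n=n\omega,\qquad\omega=-\frac{PT_1}{T_1+T_2},$$

and $\omega$ is irrational. We take two detectors and let $E$ be the symmetric difference of their arcs in this coordinate. An *event* is a frame in which $z_n$ lies in at least one of the arcs. Both arcs will lie in an interval so short that events are more than $4P$ frames apart.

Detector 2 drives a chain of four relays with homes $2,4,6,8$. Each relay begins its trip between $P/2-2$ and $P/2$ frames after its source. The last relay thus repeats each trip of detector 2 with a delay between $2P-8$ and $2P$ frames.

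**Counters.** We take $K_0$ *counters*, where $10+2K_0<P$. Counter $k$ has $\Delta=3/4$ and two holding slots, $10$ and $10+2k$. It has weight $1/2$ from the clock of each holding slot. It also has weight $1/10$ from each of two sources, detector 1 and the last relay. These sources never run at the same time.

After a spike at a holding slot, the next $P-1$ steps supply $P-\frac12$, plus $1/10$ for each source spike. The threshold $P-\frac14$ is reached only with three source spikes. A resting source supplies exactly one. Thus the counter leaves its holding slot exactly when a source passes that slot, and otherwise fires there again.

After a spike at any other slot, the next $P-1$ steps include both clock pulses and supply at least $P$. The first $P-2$ steps supply at most $P-0.6$. The counter therefore moves down one slot per spike until it reaches its other holding slot.

It follows that each trip of a source switches the counter exactly once. Indeed, the source passes slot $10+2k$ before slot $10$. A counter released from slot $10+2k$ reaches slot $10$ after the faster source has passed it. A counter released from slot $10$ goes to a slot that has already been passed.

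The switch is complete within $3P/2$ frames of the start of the trip. Since $3P/2<2P-8$, the two switches caused by one event do not interfere, and all motion ends within $4P$ frames.

We start every runner at home and every counter at slot $10$. Each receives the initial potential that it would have accumulated in this resting pattern without leak. Apart from the $4P$ frames following an event, we obtain two arrangements.

- If $\pi_n(E)=0$, all counters fire at slot $10$.
- If $\pi_n(E)=1$, they fire at $K_0$ different slots.

**Layers.** We return to the units $a=b=1$. The counters form layer $0$. For $l=1,\dots,L$, layer $l$ has $K_l\ge1/\sigma$ neurons. Its $k$th neuron has gain $1+k/K_l^2$ and weight $w/K_{l-1}$ from each neuron of layer $l-1$, where $w=(\alpha-2\sigma)\theta$.

The total weight of a layer neuron is at most $m\sigma+w\le W$. That of any earlier neuron is at most $\sigma\theta/(1-\sigma)+O(1)$, which is less than $W$ for large $\theta$.

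Consider the first arrangement. Suppose that layer $l-1$ fires in a single volley every $P$ steps. For large $\theta$, we have

$$(P-1)(1+\sigma)<\theta<P+w-2.$$

Hence a neuron of layer $l$ that fires with one volley fires with all later volleys, and at no other time. As long as it does not fire with a volley, it fires exactly once between successive volleys. These spikes are at most $\theta-w+2<P$ steps apart, so they move earlier in every frame. This cannot last more than $P+1$ frames. After a bounded transient, therefore, every layer fires once per $P$ steps.

Consider the second arrangement, and put $\beta=(1-\alpha)/2$. All interspike intervals in the layers are at least $\beta\theta$ steps. This is true for the counters. It passes from one layer to the next, because fewer than $\beta\theta$ steps supply less than $2\beta\theta+w<\theta$.

Let $\phi_l$ be the fraction of layer $l$ that fires at a given step. Over a stretch of $n$ steps, define

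$$S_l=\frac\theta n\sum\phi_l,\qquad Q_l=\frac\theta n\sum\phi_l^2.$$

Thus $S_l$ is the rate in units of $\bar J/\theta$, and $Q_l$ measures simultaneous firing. The following estimates hold up to errors that vanish as $n\to\infty$, uniformly in the potentials at the start of the stretch. For the counters, $Q_0=\theta/(PK_0)\le2/K_0$.

Suppose that a neuron of layer $l$ with gain $g$ fires $N$ times. Let $X\ge0$ be the potential that it loses by leak and by overshooting the threshold. Then

$$gn+w\sum\phi_{l-1}=\theta N+X+V_{\rm end}-V_{\rm start}.\tag{19}$$

The loss associated with one spike is at most $3+\theta\phi_{l-1}$. Using $N\le n/(\beta\theta)+1$ and the Cauchy–Schwarz inequality, we obtain

$$\frac Xn\le\chi_l\equiv\frac3{\beta\theta}+\sqrt{\frac{Q_{l-1}}\beta},\qquad S_l\ge1+(\alpha-2\sigma)S_{l-1}-\chi_l.\tag{20}$$

To bound $Q_l$, take two neurons of layer $l$. Their gains differ by some $d\in[K_l^{-2},K_l^{-1}]$. Suppose that two successive joint spikes are $n'$ steps apart. Subtracting Eq. (19) for the two neurons over this interval gives

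$$dn'=\theta(N-N')+X-X'.$$

Either $n'>K_l\theta/2$, or $\beta\theta/K_l^2\le dn'\le\theta/2$. In the second case, the distance from $dn'$ to $\theta\mathbb Z$ equals $dn'$, so $X+X'\ge\beta\theta/K_l^2$.

The number of joint spikes per step is therefore at most $2/(K_l\theta)+2K_l^2\chi_l/(\beta\theta)$. Summing over pairs and adding the diagonal terms, we find

$$Q_l\le\frac3{\beta K_l}+\frac{2K_l^2\chi_l}\beta.\tag{21}$$

By Eqs. (20) and (21), we can make $\chi_{l+1}$ as small as we wish by first taking $K_l$ large, and then requiring $\chi_l$ to be small and $\theta$ large. We choose $K_L,K_{L-1},\dots,K_0$ and $\theta$ in this order, so that every $\chi_l\le\sigma$. Equation (20) then gives

$$S_L\ge(1-\sigma)\,\frac{1-(\alpha-2\sigma)^L}{1-\alpha+2\sigma}.\tag{22}$$

For small $\sigma$ and large $L$, the right side is arbitrarily close to $1/(1-\alpha)$. In the first arrangement, $S_L=\theta/P$ is arbitrarily close to $1$.

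**Completion of the construction.** None of the transient bounds depends on the detector arcs. Choose $n_0>4P$ so large that the two estimates for $S_L$ hold within $\sigma$, transients included, on every stretch of at least $n_0$ frames between successive events.

Give both detectors the same attainable arc, with endpoints outside $\Lambda$. Choose it so short that visits to a neighborhood of it are at least $n_0$ frames apart. Then move the four endpoints as in case (b) of Section III. This is possible because the attainable arcs form an open set.

By Eq. (5), there are arbitrarily late times up to which all but an arbitrarily small fraction of the frames have even parity. There are also such times for odd parity. The rates are bounded, and events recur at bounded intervals, so the exceptional frames and the incomplete stretches contribute arbitrarily little. Hence Eq. (17) holds for the last layer.

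Finally, replace each neuron by a group of at least two copies with equal initial potentials. Divide each incoming weight equally among the members of its source group. Bring every total weight up to exactly $W$ by adding equal connections inside each group. The members of a group always fire together, so the reset erases their mutual pulses, and no spike time changes.

Give the groups of the last layer a common large size. By Eq. (3), the other groups then contribute arbitrarily little to $\nu(t)$. This proves Eq. (17).

## VI. Summary and discussion

We have shown that two periodic inputs can leave an excitatory network without a mean firing cycle. This limits improvements of the theory of Ref. [2] in two ways.

(1) The time average in its self-consistent condition is not defined for all parameters, even for the cluster of two neurons. Two is the smallest possible number, because one neuron always has a rate.

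(2) For general networks with equal small pulses and weak leak, neither bound in Eq. (3) can be improved, and one trajectory approaches both. By Eq. (17), any single predicted rate is wrong at arbitrarily late times by a factor of at least $(1-\varepsilon)(1-\alpha)^{-1/2}$. Conversely, by Eq. (3), the prediction $\bar J/\sqrt{\theta(\theta-W)}$ is asymptotically correct within the factor $(1+a/\theta)(1-\alpha)^{-1/2}$ for every such network. In the worst case, knowledge of the whole weight matrix and initial state is thus asymptotically no better than knowledge of $W$.

The two extremes have a simple physical meaning. When the layers fire together, the reset erases almost all synaptic input. When they fire at different times, almost all of it is used, and the mean field rate is reached.

The examples are finely tuned. By Section II, the networks of Section V have rates for rational period ratios and for almost every shift between the trains. They use the absorption rule and are not uniformly all-to-all connected. In Section IV, the effective input is a free parameter and is not matched to the output. We leave open whether the firing rate can fail to exist for uniform all-to-all connections.
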